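\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{An exact regularity criterion for the convergence of cyclic coordinatewise $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
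Cyclic coordinatewise minimization (CCM) is a standard way to minimize the sum of a convex loss
$g(E\bx)$ and an $\ell_1$ penalty. When the minimizer is not unique, convergence of the function values
does not imply convergence of the iterates. Khare and Rajaratnam proved that the iterates converge if $g$
is twice continuously differentiable with positive curvature. We determine how much of this regularity is
needed. Fix a modulus of continuity for $\nabla g$, a modulus of convexity along the columns of $E$, and a
modulus of growth around the solution set. We show that CCM converges on every problem with these
moduli if and only if an explicit integral is finite. If it is finite, the path of the iterates has finite
length, and we find the worst-case rate of convergence. If it is infinite, there is an $\ell_1$-penalized
problem in four variables whose iterates accumulate on a whole segment. In particular, for losses that are
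uniformly convex of order $p$ with an $\alpha$-H\"older gradient, convergence is guaranteed exactly when
$\alpha(2p-1)>(p-1)^2$. We apply the criterion to multivariate regression with a power loss, and we show
that no curvature or strict convexity is needed for almost every linear tilt of the loss.
\end{abstract}

\section{Introduction}

\noindent
Let $g:\R^m\to\R\cup\{\infty\}$ be a closed convex function whose effective domain $C_g$ is non-empty and
open, and which is differentiable on $C_g$. Let $E$ be an $m\times n$ matrix whose columns
$E_{\cdot 1},\dots,E_{\cdot n}$ are non-zero, and let $h_1,\dots,h_n$ be closed proper convex functions on
$\R$. These conventions are in force throughout. We study the problem
\begin{equation}\label{problem}
\mbox{Minimize } f(\bx)=g(E\bx)+\sum_{i=1}^n h_i(x_i)\mbox{ over }\bx\in\R^n,
\end{equation}
where $f$ is finite somewhere. We say that the penalties are {\it standard} if each $h_i$ is either
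polyhedral or equal to $-\log$. This includes the functions
$$
f_1(\bx)=g(E\bx)+\lambda\sum_{i\in S}|x_i|,\qquad
f_2(\bx)=\|E\bx\|^2-\sum_{i\in S^c}\log x_i+\lambda\sum_{i\in S}|x_i|,
$$
with $S\subseteq\{1,\dots,n\}$, $\lambda>0$ and the constraints $x_i\ge0$ for $i\in S^c$. The lasso and
sparse logistic regression are of the first type, and the CONCORD estimator \cite{KOR} is of the second.

Cyclic coordinatewise minimization (CCM) minimizes $f$ exactly in one coordinate after another. Three
features of (\ref{problem}) make the convergence of its iterates a delicate matter.
\begin{enumerate}
\item If $E$ has a kernel, the iterates can approach the solution set and keep moving along it.
\item The gradient of $g$ need not be Lipschitz, as for the loss $\|\cdot\|^{3/2}$. A sweep through the
coordinates may then make very little progress.
\item The curvature of $g$ may vanish, as for the loss $\|\cdot\|^3$. A sweep that makes little progress may
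then be comparatively long.
\end{enumerate}
Earlier work handles the first feature when the other two are absent. When they are present, it gives
information mainly about function values and limit points.

Khare and Rajaratnam \cite{KR} prove that the CCM iterates for $f_1$ converge to a solution. They assume
that a solution exists, and that $g$ is strictly convex and twice continuously differentiable, has positive
curvature on $C_g$, and satisfies a boundary condition. They prove the same for $f_2$ when its level sets
are bounded. Their argument builds on Luo and Tseng \cite{LT}, who obtain linear convergence for
$g(E\bx)+\bb^T\bx$ over a box under similar hypotheses on $g$. Tseng \cite{Tseng} needs much less
regularity, but his conclusion concerns only the limit points.

Error bounds give linear rates for related problems and algorithms; see Tseng and Yun \cite{TY} and Wang
and Lin \cite{WL}. Attouch, Bolte and Svaiter \cite{ABS} and Xu and Yin \cite{XY} obtain paths of finite
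length from the Kurdyka--\L ojasiewicz inequality, and Bolte et al.\ \cite{BNPS} relate this inequality to
growth conditions for convex functions. Klopfenstein et al.\ \cite{KBGSV} compute local linear rates for
proximal coordinate descent at non-degenerate solutions. When applied to exact coordinatewise minimization,
these methods use a locally Lipschitz gradient and strong convexity in each coordinate.

Tai and Xu \cite{TX} analyze subspace correction methods for uniformly convex functions with H\"older
gradients. In their setting the minimizer is unique. Lee and Park \cite{LP} allow a kernel and estimate
the error in the objective. Gutman and Ho-Nguyen \cite{GH} and Maia and Gutman \cite{MG} bound function
values and gradient norms for cyclic and randomized block gradient methods under H\"older smoothness.

In the negative direction, Bolte and Pauwels \cite{BP} construct a smooth convex function on the plane for
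which alternating minimization does not converge. Convexity and smoothness are therefore not enough. Their
example does not locate the boundary between convergence and non-convergence.

In this paper we locate that boundary. We describe the regularity of a problem by three moduli, and give a
condition on them which is necessary and sufficient for CCM to converge on the whole class. Both
convergence theorems of \cite{KR} are special cases. For instance, if $g$ is strongly convex, then twice
differentiability can be replaced by $\alpha$-H\"older continuity of $\nabla g$ exactly when $\alpha>1/3$.
If $\nabla g$ is Lipschitz, then positive curvature can be replaced by uniform convexity of order $p$
exactly when $p<2+\sqrt2$.

Section \ref{sec:summary} states the assumptions, the algorithm and the results. Sufficiency of the
criterion is proved in Section \ref{sec:conv} and necessity in Section \ref{sec:sharp}. Section
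\ref{sec:app} contains two applications. Two auxiliary lemmas are proved in the appendix.

\section{Summary of main results}\label{sec:summary}

\noindent
We first describe the moduli. Call $\psi:[0,\infty)\to[0,\infty)$ {\it power-like} if it vanishes exactly
at $0$ and there are constants $0<\theta_1\le\theta_2$ such that
\begin{equation}\label{power}
\tau^{\theta_2}\psi(s)\le\psi(\tau s)\le\tau^{\theta_1}\psi(s)\qquad\mbox{for all } s>0,\ 0<\tau\le1.
\end{equation}
Such a function is an increasing homeomorphism of $[0,\infty)$. The class is closed under products,
minima, compositions and inverses. Changing the argument of a power-like function by a bounded factor
changes its value by a bounded factor, and we use this without further comment.

A triple $(\omega,\phi,\zeta)$ of power-like functions is {\it admissible} if $\omega(s)/s$ is
non-increasing and both $\phi(s)/s^2$ and $\zeta(s)/s^2$ are non-decreasing. We also allow
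$\phi\equiv0$, with $\phi^{-1}\equiv\infty$. The basic example is $(s^\alpha,s^p,s^\rho)$ with
$0<\alpha\le1$ and $p,\rho\ge2$.

Let $\X^*$ be the solution set of (\ref{problem}), let $f^*$ be the optimal value, and write
$$
D_g(\ba,\bb)=g(\ba)-g(\bb)-\nabla g(\bb)^T(\ba-\bb).
$$
Our assumptions are as follows. In them $c_0,C_0,\eta_0$ are positive constants, and $U\subseteq C_g$ is an
open ball centered at $\bt^*$.
\begin{itemize}
\item (B1) $\X^*$ is non-empty, and $E\bx$ takes a single value $\bt^*$ on $\X^*$.
\item (B2) $\|\nabla g(\ba)-\nabla g(\bb)\|\le C_0\,\omega(\|\ba-\bb\|)$ for all $\ba,\bb\in U$.
\item (B3) $D_g(\ba,\bb)\ge c_0\,\phi(\|\ba-\bb\|)$ for all $\ba,\bb\in U$ such that $\ba-\bb$ is a multiple
of a column of $E$.
\item (B4) $f(\bx)-f^*\ge c_0\,\zeta(\dist(\bx,\X^*))$ whenever $\dist(\bx,\X^*)\le\eta_0$.
\end{itemize}
The set $\X^*$ may be unbounded, $g$ need not be strictly convex, and (B3) is vacuous if $\phi\equiv0$.
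Suppose the penalties are standard and $\bt^*=E\bx^*$ for some solution $\bx^*$. Then (B1) and (B4) already
follow from the bound $D_g(\bt,\bt^*)\ge c_0\zeta(\|\bt-\bt^*\|)$ on $U$ (Lemma \ref{lem:growth}).

We allow the order of the coordinates to change between sweeps. Fix an integer $T\ge n$. The cyclic order is
the case $T=n$, $\pi_r(j)=j$ of the following algorithm.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm 1} Coordinatewise minimization for $f$
\begin{enumerate}
\item Choose $\bx^0$ with $f(\bx^0)<\infty$, and put $r=0$.
\item Put $\bx^{r,0}=\bx^r$. Choose a list $\pi_r(1),\dots,\pi_r(T)$ of indices in which each of
$1,\dots,n$ occurs.
\item For $j=1,\dots,T$, let $\bx^{r,j}$ be any minimizer of $f$ among the points that agree with
$\bx^{r,j-1}$ outside coordinate $\pi_r(j)$.
\item Put $\bx^{r+1}=\bx^{r,T}$, increase $r$ by one, and repeat from Step 2.
\end{enumerate}
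\end{minipage}}
\end{center}

\noindent
The minimizers in Step 3 exist. Indeed, (B4) and convexity along the segment from $\bx$ to its projection
on $\X^*$ give
\begin{equation}\label{lingrowth}
f(\bx)-f^*\ge \frac{c_0\zeta(\eta_0)}{\eta_0}\dist(\bx,\X^*)\qquad\mbox{if }\dist(\bx,\X^*)\ge\eta_0.
\end{equation}
Hence $\dist(\bx,\X^*)$ is bounded on the closed set $\{f\le f(\bx^0)\}$. By (B1), so is $E\bx$. The
columns of $E$ are non-zero, so this set meets each coordinate line in a compact set.

The criterion involves three power-like functions,
\begin{equation}\label{scales}
G(s)=\frac{\zeta(s)}{s},\qquad \delta(s)=\omega^{-1}(G(s)),\qquad
\ell(s)=\min\left\{s,\ \phi^{-1}\big(G(s)\delta(s)\big)\right\}.
\end{equation}
Informally, at distance $s$ from $\X^*$ the slope of $f$ is at least $G(s)$, a sweep advances by at least
$\delta(s)$, and a sweep which advances by only $\delta(s)$ has length at most $\ell(s)$. Define $\Lambda$
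and $\sigma$ by
\begin{equation}\label{Lambda}
\Lambda(s)=\int_0^s\frac{\ell(v)}{\delta(v)}\,dv,\qquad \int_{\sigma(r)}^1\frac{dv}{\delta(v)}=r
\quad(r\ge0).
\end{equation}
By (\ref{order}) below, $\sigma$ is well defined and decreases from $1$ to $0$. Finally, let
$L_r=\sum_{j=1}^T\|\bx^{r,j}-\bx^{r,j-1}\|$ be the length of sweep $r$. Our first main result is the
following.

\begin{thm}\label{thm:conv}
Let (B1)--(B4) hold for an admissible triple, and suppose that
\begin{equation}\label{test}
\Lambda(1)=\int_0^1\frac{\ell(s)}{\delta(s)}\,ds<\infty.
\end{equation}
Then every sequence generated by Algorithm 1 satisfies $\sum_rL_r<\infty$ and converges to a point
$\bx^\infty\in\X^*$. Moreover, there are $c,C>0$ such that, for all large $r$,
$$
f(\bx^r)-f^*\le\zeta(\sigma(cr)),\qquad \|\bx^r-\bx^\infty\|\le\sum_{k\ge r}L_k\le C\Lambda(\sigma(cr)).
$$
\end{thm}

\noindent
The proof, in Section \ref{sec:conv}, uses the decrease of $f$ during a sweep in two separate ways. By
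(B3), the decrease bounds the length of the sweep. By convexity and (B2), it also bounds the variation of
$\nabla g$, and hence the size of a subgradient of $f$. For Lipschitz gradients, this second estimate was
used by Hong et al.\ \cite{HWRL} to study function values. Together with (B4), the two estimates bound $L_r$
by an increment of $\Lambda$. These increments telescope, as in the Kurdyka--\L ojasiewicz method
\cite{ABS,BNPS}.

Our second main result shows that neither (\ref{test}) nor the rates can be improved, for any admissible
triple. This is so even for the cyclic order and the plain $\ell_1$ penalty.

\begin{thm}\label{thm:sharp}
For every admissible triple there are a non-negative, strictly convex, continuously differentiable function
$g:\R^3\to\R$ and a point $\bx^0\in\R^4$ such that
\begin{equation}\label{example}
f(\bx)=g(x_1,\,x_3,\,x_2+x_4)+\sum_{i=1}^4|x_i|
\end{equation}
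satisfies (B1)--(B4), and the iterates in the cyclic order behave as follows.
\begin{enumerate}[(a)]
\item If $\Lambda(1)=\infty$, then $\{\bx^r\}$ is bounded and its limit points form a segment of positive
length.
\item If $\Lambda(1)<\infty$, then there are $c,C>0$ such that, for all $r$,
$$
f(\bx^r)-f^*\ge c\,\zeta(\sigma(Cr)),\qquad \|\bx^r-\bx^\infty\|\ge c\,\Lambda(\sigma(Cr)).
$$
\end{enumerate}
If $\phi=\zeta$, then in addition $D_g(\ba,\bb)\ge c_0\phi(\|\ba-\bb\|)$ for all $\ba,\bb\in\R^3$.
\end{thm}

\noindent
In the example, built in Section \ref{sec:sharp}, the coordinates $x_1$ and $x_3$ descend a narrow valley in
steps of order $\delta$. Each of these steps moves the optimal value of $x_2+x_4$ by an amount of order up to
$\ell$, with alternating signs. The coordinate $x_2$ makes the moves of one sign and $x_4$ makes the others,
so the iterates drift along the kernel of $E$. A slowly varying amplitude reverses the drift as often as we
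wish. As in \cite{BP}, we prescribe the path first and then find a convex function which produces it. The
main work is to do this without losing any of the three moduli.

The following consequence involves assumptions on the loss alone.

\begin{cor}\label{cor}
Let $p\ge2$, and let $\omega$ be power-like with $\omega(s)/s$ non-increasing. Consider all problems
(\ref{problem}) with standard penalties which have a solution $\bx^*$ such that
$$
\|\nabla g(\ba)-\nabla g(\bb)\|\le C_0\,\omega(\|\ba-\bb\|),\qquad D_g(\ba,\bb)\ge c_0\|\ba-\bb\|^p
$$
for some $c_0,C_0>0$ and all $\ba,\bb$ near $E\bx^*$.
\begin{enumerate}[(a)]
\item Let $\omega(s)=s^\alpha$, $0<\alpha\le1$. The CCM iterates converge for all these problems and all
initial values if and only if
\begin{equation}\label{threshold}
\alpha(2p-1)>(p-1)^2.
\end{equation}
The convergence is linear if $(p,\alpha)=(2,1)$. In all other cases of (\ref{threshold}),
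$$
\|\bx^r-\bx^\infty\|=O(r^{-\beta}),\qquad \beta=\frac{\alpha(2p-1)-(p-1)^2}{p\,(p-1-\alpha)},
$$
and $\beta$ cannot be increased.
\item Let $p=2$. The CCM iterates converge for all these problems and all initial values if and only if
$\int_0^1(\omega(s)/s)^{3/2}\,ds<\infty$.
\end{enumerate}
\end{cor}

\noindent
The boundary condition in \cite{KR} makes $g$ closed with an open domain. A continuous positive definite
Hessian then gives the hypotheses of Corollary \ref{cor} with $(p,\alpha)=(2,1)$. Thus Theorems 2.1 and 2.2
of \cite{KR} both correspond to one corner of the region (\ref{threshold}). We do not claim that the linear
rate at this corner is new, since it is within reach of \cite{LT,TY,XY}.

\begin{remark}
For the triple $(s^\alpha,s^p,s^\rho)$ and $s\le1$, we have $\delta(s)=s^{(\rho-1)/\alpha}$ and
$\ell(s)=\min\{s,\delta(s)^{(1+\alpha)/p}\}$. Hence (\ref{test}) reads
$$
\rho<1+2\alpha\qquad\mbox{or}\qquad(\rho-1)(p-1-\alpha)<\alpha p.
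$$
If $\phi\equiv0$, only the first alternative remains. The criterion is exact for classes of problems. A
particular problem may have convergent iterates even though its moduli fail the test.
\end{remark}

\section{Convergence analysis under the integral condition}\label{sec:conv}

\noindent
This section proves Theorem \ref{thm:conv}. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and
$A\asymp B$ if also $B\lesssim A$. In this section the constants may depend on the problem, the triple, $T$
and $\bx^0$, but not on $r$ or $j$.

For $0<s\le1$, admissibility gives $G(s)\le\zeta(1)s$ and
$G(s)/\delta(s)=\omega(\delta(s))/\delta(s)\ge G(1)/\delta(1)$. Therefore
\begin{equation}\label{order}
\delta(s)\lesssim G(s)\lesssim s\qquad(0<s\le1).
\end{equation}
Put $\chi(\gamma)=\gamma\,\omega^{-1}(\gamma)$. This function is power-like, and
$\chi(G(s))=G(s)\delta(s)$.

If $f(\bx)<\infty$ and $\bx$ minimizes $f$ along coordinate $i$, then differentiability of $g$ gives
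\begin{equation}\label{opt}
-E_{\cdot i}^T\nabla g(E\bx)\in\partial h_i(x_i).
\end{equation}
Let $\bx^*\in\X^*$ and $\bt^*=E\bx^*$. By (\ref{opt}), the functions
$\tilde h_i(v)=h_i(v)-h_i(x_i^*)+E_{\cdot i}^T\nabla g(\bt^*)(v-x_i^*)$ are non-negative. They satisfy
\begin{equation}\label{split}
f(\bx)-f^*=D_g(E\bx,\bt^*)+\sum_{i=1}^n\tilde h_i(x_i).
\end{equation}
Our first lemma verifies (B1) and (B4) for standard penalties. As in \cite{LT,KR,BNPS}, the tool is
Hoffman's bound \cite{Hoffman}: the distance from $\bx$ to a non-empty polyhedron $\{\by:B\by\le\bb\}$ is at
most a constant times $\|(B\bx-\bb)^+\|$.

\begin{lemma}\label{lem:growth}
Let the penalties be standard, let $\bx^*\in\X^*$, and let $U$ be an open ball centered at $\bt^*=E\bx^*$.
Suppose that
\begin{equation}\label{tgrowth}
f(\bx)-f^*\gtrsim\zeta(\|E\bx-\bt^*\|)\qquad\mbox{whenever }E\bx\in U.
\end{equation}
Then (B1) and (B4) hold. Condition (\ref{tgrowth}) holds in particular if
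$D_g(\bt,\bt^*)\gtrsim\zeta(\|\bt-\bt^*\|)$ on $U$.
\end{lemma}

\pf{Proof} The last assertion follows from (\ref{split}). By (\ref{tgrowth}), the convex set $E\X^*$ meets
$U$ only at $\bt^*$, so (B1) holds. Let $I_i$ be the closed interval on which $\tilde h_i$ vanishes. By
(\ref{split}), $\X^*=\{\bx:E\bx=\bt^*,\ x_i\in I_i\mbox{ for all }i\}$. Hoffman's bound gives
\begin{equation}\label{hoff}
\dist(\bx,\X^*)\lesssim\|E\bx-\bt^*\|+\sum_{i=1}^n\dist(x_i,I_i).
\end{equation}
If $h_i$ is polyhedral, then $\tilde h_i(v)\gtrsim\dist(v,I_i)$. If $h_i=-\log$, then $I_i=\{x_i^*\}$ and
$\tilde h_i(v)\gtrsim(v-x_i^*)^2$ for $|v-x_i^*|\le1$. Since $\zeta(s)\le\zeta(1)s^2$ for $s\le1$, in both
cases $\tilde h_i(v)\gtrsim\zeta(\dist(v,I_i))$ whenever $\dist(v,I_i)\le1$.

If $\dist(\bx,\X^*)$ is small enough, then $E\bx\in U$ and $\dist(x_i,I_i)\le1$ for all $i$. By
(\ref{split}) and (\ref{tgrowth}), each term on the right of (\ref{hoff}) is then
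$\lesssim\zeta^{-1}(f(\bx)-f^*)$. This proves (B4). \epf

\noindent
For the rest of the section assume (B1)--(B4), and set
$$
\bt^{r,j}=E\bx^{r,j},\quad u_r=f(\bx^r)-f^*,\quad s_r=\zeta^{-1}(u_r),\quad
\gamma_r=\max_{1\le j\le T}\|\nabla g(\bt^{r,j})-\nabla g(\bt^{r,j-1})\|.
$$
If $u_r=0$ for some $r$, all later iterates lie in $\X^*$. They cannot move, by (B1) and because the columns
of $E$ are non-zero, so there is nothing to prove. We therefore assume that $u_r>0$ for all $r$. The next
lemma brings the iterates into the region where the local assumptions apply.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $D_g(\bt^{r,j-1},\bt^{r,j})\le u_r-u_{r+1}$ for $1\le j\le T$.
\item $u_{r+1}\lesssim\gamma_r\dist(\bx^{r+1},\X^*)$.
\item $s_r\downarrow0$, and $\|\bt^{r,j}-\bt^*\|\lesssim\dist(\bx^{r,j},\X^*)\lesssim s_r$ for all large $r$
and $0\le j\le T$.
\end{enumerate}
\end{lemma}

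\pf{Proof} (a) Let $i=\pi_r(j)$. Applying (\ref{opt}) at $\bx^{r,j}$, we get
$$
h_i(x_i^{r,j-1})-h_i(x_i^{r,j})\ge-\nabla g(\bt^{r,j})^T(\bt^{r,j-1}-\bt^{r,j}).
$$
Hence $D_g(\bt^{r,j-1},\bt^{r,j})\le f(\bx^{r,j-1})-f(\bx^{r,j})\le u_r-u_{r+1}$.

(b) Let $j(i)$ be the last position of $i$ in the list $\pi_r$, so that $x_i^{r+1}=x_i^{r,j(i)}$. By
(\ref{opt}), the vector with entries
$$
\xi_i=E_{\cdot i}^T\big(\nabla g(\bt^{r,T})-\nabla g(\bt^{r,j(i)})\big)
$$
is a subgradient of $f$ at $\bx^{r+1}$. Also $|\xi_i|\le T\|E_{\cdot i}\|\gamma_r$. The subgradient
inequality, evaluated at the projection of $\bx^{r+1}$ on $\X^*$, gives (b).

(c) By (\ref{lingrowth}), the distances $\dist(\bx^{r,j},\X^*)$ and the points $\bt^{r,j}$ are bounded. By
(\ref{split}), these points lie in $\{\bt:D_g(\bt,\bt^*)\le u_0\}$, which is closed and contained in $C_g$.
Thus they lie in a compact set $K\subseteq C_g$. A differentiable convex function has a continuous
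gradient, so $\nabla g$ is continuous on $K$ and $D_g$ is continuous on $K\times K$.

If $\ba,\bb\in K$ and $D_g(\ba,\bb)=0$, then $\ba$ minimizes $D_g(\cdot,\bb)$, and so
$\nabla g(\ba)=\nabla g(\bb)$. Since $u_r-u_{r+1}\to0$, part (a) and compactness now give $\gamma_r\to0$. By
(b), $u_r\to0$. Finally, $f(\bx^{r,j})-f^*\le u_r$. For large $r$, (\ref{lingrowth}) forces
$\dist(\bx^{r,j},\X^*)\le\eta_0$, and the stated bounds follow from (B4) and (B1). \epf

\noindent
The next lemma is a local form of the classical co-coercivity inequality.

\begin{lemma}\label{lem:coco}
Let $U'$ be the ball concentric with $U$ with one third of its radius. Then
$$
D_g(\ba,\bb)\gtrsim\chi(\|\nabla g(\ba)-\nabla g(\bb)\|)\qquad\mbox{for all }\ba,\bb\in U'.
$$
\end{lemma}

\pf{Proof} Write $\nabla g(\ba)-\nabla g(\bb)=\gamma\be$ with $\gamma\ge0$ and $\|\be\|=1$, and put
$v=\omega^{-1}(\gamma/(2C_0))$. By (B2), $v\le\|\ba-\bb\|$, so $\ba-v\be\in U$. The function
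$D_g(\cdot,\bb)$ is non-negative and has gradient $\gamma\be$ at $\ba$. Using (B2) again,
$$
0\le D_g(\ba-v\be,\bb)\le D_g(\ba,\bb)-\gamma v+C_0v\,\omega(v)=D_g(\ba,\bb)-\frac{\gamma v}{2}.
$$
Since $\gamma v\asymp\chi(\gamma)$, the lemma follows. \epf

\noindent
We can now bound the progress of a sweep from below and its length from above.

\begin{lemma}\label{lem:sweep}
For all large $r$,
$$
s_r-s_{r+1}\gtrsim\delta(s_r)\qquad\mbox{and}\qquad
L_r\lesssim\int_{s_{r+1}}^{s_r}\frac{\ell(v)}{\delta(v)}\,dv.
$$
\end{lemma}

\pf{Proof} Take $r$ so large that $s_r\le1$, that the bounds of Lemma \ref{lem:basic} (c) hold from $r$ on,
and that every $\bt^{r,j}$ lies in $U'$. Put $\Delta_r=s_r-s_{r+1}$. For some $\theta_2\ge2$ we have
$\tau^{\theta_2}\le\zeta(\tau s)/\zeta(s)\le\tau^2$ for $0<\tau\le1$. Hence
$1-\zeta(\tau s)/\zeta(s)\asymp1-\tau$, and
\begin{equation}\label{decrease}
u_r-u_{r+1}\asymp G(s_r)\Delta_r.
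\end{equation}

If $s_{r+1}\le s_r/2$, then $\Delta_r\ge s_r/2\gtrsim\delta(s_r)$ by (\ref{order}). Suppose that
$s_{r+1}>s_r/2$. By Lemma \ref{lem:basic} (b) and (c), $\zeta(s_{r+1})\lesssim\gamma_rs_{r+1}$, so
$\gamma_r\gtrsim G(s_{r+1})\asymp G(s_r)$. Lemma \ref{lem:basic} (a) and Lemma \ref{lem:coco} give
$$
u_r-u_{r+1}\gtrsim\chi(\gamma_r)\gtrsim G(s_r)\delta(s_r).
$$
Comparing with (\ref{decrease}) proves the first assertion.

Let $\Theta_r=\max\{1,\Delta_r/\delta(s_r)\}$. By the first assertion,
$\Theta_r\lesssim\Delta_r/\delta(s_r)$. Each step changes one coordinate, so its length is comparable to
$\|\bt^{r,j}-\bt^{r,j-1}\|$. By Lemma \ref{lem:basic} (c), this is $\lesssim s_r$. If $\phi\not\equiv0$,
then (B3), Lemma \ref{lem:basic} (a) and (\ref{decrease}) also give
$$
\|\bt^{r,j}-\bt^{r,j-1}\|\lesssim\phi^{-1}\big(\Theta_rG(s_r)\delta(s_r)\big)
\le\Theta_r\,\phi^{-1}\big(G(s_r)\delta(s_r)\big).
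$$
The last inequality holds because $\phi(\Theta v)\ge\Theta\phi(v)$ for $\Theta\ge1$. In all cases, therefore,
$$
L_r\lesssim\Theta_r\ell(s_r)\lesssim\Delta_r\frac{\ell(s_r)}{\delta(s_r)}.
$$
The interval $[s_r-\Delta_r/2,s_r]$ is contained in both $[s_r/2,s_r]$ and $[s_{r+1},s_r]$. On it,
$\ell/\delta\asymp\ell(s_r)/\delta(s_r)$. This proves the second assertion. \epf

\pf{Proof of Theorem \ref{thm:conv}} Since $\delta$ is increasing, Lemma \ref{lem:sweep} gives a $c>0$ such
that $\int_{s_{r+1}}^{s_r}dv/\delta(v)\ge2c$ for all large $r$. Hence $\int_{s_r}^1dv/\delta(v)\ge cr$ for
all large $r$, that is, $s_r\le\sigma(cr)$. This is the bound on the function values. Summing the second
estimate of Lemma \ref{lem:sweep} yields
$$
\sum_{k\ge r}L_k\lesssim\Lambda(s_r)\le\Lambda(\sigma(cr))<\infty.
$$
So the iterates converge, at the stated rate. Their limit lies in the closed set $\X^*$ by Lemma
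\ref{lem:basic} (c). \epf

\begin{remark}
Lemma \ref{lem:coco} is what produces the exact range. In the setting of Corollary \ref{cor} (a), the usual
pair of estimates $u_r-u_{r+1}\gtrsim L_r^p$ and $\gamma_r\lesssim L_r^\alpha$ leads by the same telescoping
to the smaller range $\alpha p>(p-1)^2$.
\end{remark}

\section{Sharpness of the integral condition}\label{sec:sharp}

\noindent
This section proves Theorem \ref{thm:sharp}. The implied constants now depend only on the triple. We may
assume that $\phi\not\equiv0$. Indeed, $G(s)\delta(s)\gtrsim s^\theta$ on $(0,1]$ for some $\theta\ge2$.
Replacing $\phi\equiv0$ by $\phi(s)=s^\theta$ strengthens (B3), and changes $\ell$ and $\Lambda$ on $(0,1]$
only by bounded factors.

We need two lemmas, whose proofs are in the appendix. The first realizes a modulus by a convex function of
one variable.

\begin{lemma}\label{lem:profile}
Let $\psi$ be power-like with $\psi(s)/s^2$ non-decreasing. Let $F$ be the even $C^1$ function with
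$F(0)=F'(0)=0$ and $F''(v)=\psi(|v|)/v^2$ for $v\ne0$. Then $F$ is strictly convex, $F'$ is Lipschitz on
$[-M,M]$ with constant $\psi(M)/M^2$, and $F'(s)\asymp\psi(s)/s$ for $s>0$. If $M=\max\{|u|,|v|\}>0$, then
$$
D_F(u,v)\asymp\frac{\psi(M)}{M^2}(u-v)^2\gtrsim\psi(|u-v|).
$$
\end{lemma}

\noindent
We write $Z$ and $\Phi$ for the functions obtained in this way from $\zeta$ and $\phi$. The second lemma is
a version of the convex extension theorem of Azagra, Le Gruyer and Mudarra \cite[Theorem 4.11]{ALM}, and its
proof follows theirs.

\begin{lemma}[\cite{ALM}]\label{lem:interp}
Let $\bp_a\in\R^m$ be points and $P_a$ affine functions on $\R^m$, indexed by a non-empty set. Suppose that,
for some $\mu\in(0,1]$ and all indices $a,b$,
$$
P_a(\bp_a)-P_b(\bp_a)\ge\mu\,\chi(\|\nabla P_a-\nabla P_b\|).
$$
Then there is a differentiable convex function $H:\R^m\to\R$ such that $H(\bp_a)=P_a(\bp_a)$ and
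$\nabla H(\bp_a)=\nabla P_a$ for all $a$, and
$\|\nabla H(\bt+\bh)-\nabla H(\bt)\|\le(16/\mu)\,\omega(\|\bh\|)$ for all $\bt,\bh$.
\end{lemma}

\noindent
We now prescribe the path. By (\ref{order}), there is a $\kappa>0$ with $\kappa\delta(s)\le s/2$ on $(0,1]$.
Define
$$
z_0=1,\qquad z_{j+1}=z_j-\kappa\delta(z_j),
$$
and let $G_j,\delta_j,\ell_j$ be the values of $G,\delta,\ell$ at $z_j$. Then $z_j\downarrow0$ and
$z_{j+1}\ge z_j/2$. The integrals of $1/\delta$ and $\ell/\delta$ over $[z_{j+1},z_j]$ are therefore
comparable to $1$ and to $\ell_j$, respectively. It follows that
\begin{equation}\label{sums}
\int_{z_j}^1\frac{dv}{\delta(v)}\asymp j,\qquad \sum_{i\ge j}\ell_i\asymp\Lambda(z_j),
\end{equation}
where the two sides of the second relation may both be infinite. The next lemma chooses the amplitude of the
drift.

\begin{lemma}\label{lem:amp}
There is a function $A:(0,1]\to[-1,1]$ with $|A(s)-A(s')|\le|\log s-\log s'|$ such that the sums
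$S_j=\sum_{i<j}A(z_i)\ell_i$ lie in $[0,1]$ and have the following properties.
\begin{enumerate}[(a)]
\item If $\Lambda(1)=\infty$, every point of $[0,1]$ is a limit point of $\{S_{2r}\}$.
\item If $\Lambda(1)<\infty$, then $S_j$ has a limit $S_\infty$, and $S_\infty-S_j\asymp\Lambda(z_j)$.
\end{enumerate}
\end{lemma}

\pf{Proof} In case (b), take $A$ to be the constant $\min\{1,1/\sum_i\ell_i\}$ and use (\ref{sums}).

In case (a), $\sum_i\ell_i=\infty$. We choose integers $0=J_0<J_1<\cdots$ inductively. Given $J_h$ and a
candidate $J_{h+1}$, put
$$
B_h(s)=\min\left\{1,\ \log\frac{z_{J_h}}{s},\ \log\frac{s}{z_{J_{h+1}}}\right\}
\quad\mbox{on }[z_{J_{h+1}},z_{J_h}],\qquad \Sigma_h=\sum_{i=J_h}^{J_{h+1}}B_h(z_i)\ell_i.
$$
By monotone convergence, $\Sigma_h\to\infty$ as $J_{h+1}\to\infty$. Fix $J_{h+1}$ so that $\Sigma_h\ge1$,
and set $A=(-1)^hB_h/\Sigma_h$ on this interval. The pieces vanish at their endpoints, so $A$ has the required
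Lipschitz property. The sums $S_j$ move monotonically from $0$ to $1$, then back to $0$, and so on. Their
increments tend to zero, which gives (a). \epf

\noindent
Write points of $\R^3$ as $(\by,w)$ with $\by\in\R^2$. Let $\be^j=(1,0)^T$ for even $j$ and
$\be^j=(0,1)^T$ for odd $j$, and define
$$
\by^j=z_j\be^j+z_{j+1}\be^{j+1},\qquad w_j=(-1)^{j+1}A(z_j)\ell_j.
$$
Thus $\by^0=(z_0,z_1)$, $\by^1=(z_2,z_1)$, $\by^2=(z_2,z_3)$, and so on. The intended path is
\begin{equation}\label{path}
(\by^0,w_0)\to(\by^1,w_0)\to(\by^1,w_1)\to(\by^2,w_1)\to(\by^2,w_2)\to\cdots.
\end{equation}

The loss will be the sum of a function given by Lemma \ref{lem:interp} and explicit terms which supply (B3)
and (B4). Let
$$
R(\by)=Z(y_1)+Z(y_2)+\Phi(y_1-y_2).
$$
For $\epsilon\in(0,1]$ and $j\ge1$, define the affine function
$$
P_j(\by,w)=Z(z_j)+Z'(z_j)\big(\by^T\be^j-z_j\big)
-\epsilon\big[R(\by^j)+\nabla R(\by^j)^T(\by-\by^j)\big]-\epsilon\,\Phi'(w_j)\,w.
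$$
The following lemma is the central step of the construction.

\begin{lemma}\label{lem:key}
There are $\epsilon,\mu\in(0,1]$ such that, for all $i,j\ge1$ and $w\in\{w_{j-1},w_j\}$,
$$
P_j(\by^j,w)-P_i(\by^j,w)\ge\mu\,\chi(\|\nabla P_j-\nabla P_i\|).
$$
\end{lemma}

\pf{Proof} We may assume that $i\ne j$. No implied constant below depends on $i$, $j$ or $\epsilon$. Put
$$
k=\min\{i,j\},\qquad \tau=\frac{|z_i-z_j|}{z_k},\qquad
\nu=\begin{cases}\tau&\mbox{if $i-j$ is even},\\ 1&\mbox{if $i-j$ is odd},\end{cases}
$$
and
$$
W=G_kz_k\tau^2+G_k\delta_k\nu.
$$
Note that $\tau\le\nu\le1$. Since $|z_i-z_j|\ge z_k-z_{k+1}=\kappa\delta_k$, we have
\begin{equation}\label{sep}
\delta_k\lesssim z_k\tau.
\end{equation}
From the definition of the $P_j$,
\begin{equation}\label{identity}
P_j(\by^j,w)-P_i(\by^j,w)=M_{ij}-\epsilon D_R(\by^j,\by^i)-\epsilon\big(\Phi'(w_j)-\Phi'(w_i)\big)w,
\end{equation}
where
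$$
M_{ij}=D_Z(z_j,z_i)+Z'(z_i)\big(z_j-(\by^j)^T\be^i\big).
$$
We show that $M_{ij}\gtrsim W$, and that the two terms multiplied by $\epsilon$ and the quantity
$\chi(\|\nabla P_j-\nabla P_i\|)$ are all $\lesssim W$ in absolute value.

\smallskip\noindent
{\bf Step 1}: The main term. By Lemma \ref{lem:profile}, $D_Z(z_j,z_i)\asymp G_kz_k\tau^2$. The second term
of $M_{ij}$ equals $0$ if $i-j$ is even, and $\kappa Z'(z_i)\delta_j>0$ if $i-j$ is odd.

If $i-j$ is even or $\tau\ge1/2$, then $\nu\le2\tau$, and (\ref{sep}) gives
$G_k\delta_k\nu\lesssim G_kz_k\tau^2$. If $i-j$ is odd and $\tau<1/2$, then $z_i,z_j\in[z_k/2,z_k]$, so
$Z'(z_i)\delta_j\asymp G_k\delta_k$. In every case $M_{ij}\gtrsim W$.

\smallskip\noindent
{\bf Step 2}: Differences along the path. Let $v_j=y_1^j-y_2^j=(-1)^j\kappa\delta_j$. We claim that
\begin{equation}\label{diffs}
\begin{gathered}
\|\by^i-\by^j\|\lesssim z_k\tau,\qquad |v_i-v_j|\lesssim\delta_k\nu,\qquad |w_i-w_j|\lesssim\ell_k\nu,\\
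\|Z'(z_i)\be^i-Z'(z_j)\be^j\|\lesssim G_k\nu.
\end{gathered}
\end{equation}
The first bound follows from $\by^j=z_j(1,1)^T-\kappa\delta_j\be^{j+1}$ and (\ref{sep}). If $\nu\ge1/2$, the
other three follow from the triangle inequality.

If $\nu<1/2$, then $i-j$ is even and $\nu=\tau$. In this case (\ref{power}) gives
$|\delta_i-\delta_j|\lesssim\delta_k\tau$ and $|\ell_i-\ell_j|\lesssim\ell_k\tau$. Also
$|A(z_i)-A(z_j)|\le-\log(1-\tau)\le2\tau$, and $|Z'(z_i)-Z'(z_j)|\le G_k\tau$ by Lemma \ref{lem:profile}.
This proves (\ref{diffs}).

\smallskip\noindent
{\bf Step 3}: The terms involving $R$. The coordinates of $\by^i$ and $\by^j$ lie in $(0,z_k]$, where $Z'$ has
Lipschitz constant $G_k/z_k$. The numbers $v_i,v_j$ lie in $[-1,1]$, where $\Phi'$ has Lipschitz constant
$\phi(1)$. Using (\ref{diffs}) and $\delta_k\lesssim G_k$, we obtain
\begin{equation}\label{Rterms}
\begin{gathered}
0\le D_R(\by^j,\by^i)\lesssim G_kz_k\tau^2+\delta_k^2\nu^2\lesssim W,\\
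\|\nabla R(\by^j)-\nabla R(\by^i)\|\lesssim G_k\tau+\delta_k\nu\lesssim G_k\nu.
\end{gathered}
\end{equation}

\smallskip\noindent
{\bf Step 4}: The terms involving $w$. Since $|w_i|,|w_j|\le\ell_k$, Lemma \ref{lem:profile} and
(\ref{diffs}) give
$$
|\Phi'(w_j)-\Phi'(w_i)|\lesssim\nu\,\frac{\phi(\ell_k)}{\ell_k}.
$$
We have $|w|\le\ell_{j-1}\lesssim\ell_j\le\ell_k$. By the definition of $\ell$, we also have
$\phi(\ell_k)\le G_k\delta_k$ and $\ell_k\le1$, so that
$$
\left(\frac{\phi(\ell_k)}{\ell_k}\right)^2=\phi(\ell_k)\,\frac{\phi(\ell_k)}{\ell_k^2}
\le G_k\delta_k\,\phi(1)\lesssim G_k^2.
$$
It follows that
\begin{equation}\label{wterms}
|\Phi'(w_j)-\Phi'(w_i)|\,|w|\lesssim G_k\delta_k\nu\le W,\qquad |\Phi'(w_j)-\Phi'(w_i)|\lesssim G_k\nu.
\end{equation}

\smallskip
By Step 1, (\ref{Rterms}) and (\ref{wterms}), we can fix $\epsilon$ so small that the right side of
(\ref{identity}) is $\gtrsim W$ for all $i\ne j$. On the other hand,
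$$
\nabla P_j=\big(Z'(z_j)\be^j-\epsilon\nabla R(\by^j),\ -\epsilon\Phi'(w_j)\big).
$$
So (\ref{diffs}), (\ref{Rterms}) and (\ref{wterms}) give $\|\nabla P_j-\nabla P_i\|\lesssim G_k\nu$.
Therefore
$$
\chi(\|\nabla P_j-\nabla P_i\|)\lesssim G_k\nu\,\omega^{-1}(G_k\nu)\le G_k\delta_k\nu\le W,
$$
and the lemma follows. \epf

\noindent
Fix this $\epsilon$. We next assemble a function which has the required moduli and the right gradients along
(\ref{path}).

\begin{lemma}\label{lem:loss}
There is a strictly convex $C^1$ function $g_0:\R^3\to\R$ with the following properties.
\begin{enumerate}[(a)]
\item For $j\ge1$ and $w\in\{w_{j-1},w_j\}$,
$$
\nabla g_0(\by^j,w)=\big(Z'(z_j)\be^j,\ \epsilon(\Phi'(w)-\Phi'(w_j))\big).
$$
\item $g_0({\bf 0})=0$, $\nabla g_0({\bf 0})={\bf 0}$, and $g_0(\bt)\gtrsim\zeta(\|\bt\|)$ on $\R^3$.
\item $\|\nabla g_0(\ba)-\nabla g_0(\bb)\|\lesssim\omega(\|\ba-\bb\|)$ on the unit ball.
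\item $D_{g_0}(\ba,\bb)\gtrsim\phi(\|\ba-\bb\|)$ whenever $\ba-\bb$ is parallel to a coordinate axis. If
$\phi=\zeta$, this holds for all $\ba,\bb$.
\end{enumerate}
\end{lemma}

\pf{Proof} For each $j\ge1$, attach the affine function $P_j$ to both $(\by^j,w_{j-1})$ and $(\by^j,w_j)$. By
Lemma \ref{lem:key}, these data satisfy the hypothesis of Lemma \ref{lem:interp}. Let $H$ be the resulting
function, and define
\begin{align*}
Q(\by,w)&=Z\big((w-2y_1-2y_2)^+\big)+Z\big((-w-2y_1-2y_2)^+\big),\\
g_0(\by,w)&=H(\by,w)+\epsilon R(\by)+\epsilon\Phi(w)+Q(\by,w).
\end{align*}
All the summands are convex and $C^1$. The function $Z(y_1)+Z(y_2)+\Phi(w)$ is strictly convex, and hence so
is $g_0$.

(a) At these points $|w|\le\ell_{j-1}\le z_{j-1}\le2z_j<2(y_1^j+y_2^j)$, so $Q$ vanishes nearby. The formula
now follows from $\nabla H=\nabla P_j$.

(b) As $j\to\infty$, the points $(\by^j,w_j)$, the values $P_j(\by^j,w_j)$ and the gradients $\nabla P_j$ all
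tend to zero. Hence $H({\bf 0})=0$ and $\nabla H({\bf 0})={\bf 0}$, and so $H\ge0$. The other summands are
also non-negative and vanish at the origin.

If $|w|\le8\|\by\|_\infty$, then $g_0(\by,w)\ge\epsilon Z(\|\by\|_\infty)$. Otherwise
$|w|-2y_1-2y_2\ge|w|/2$, and $g_0(\by,w)\ge Z(|w|/2)$. Since $Z(s)=D_Z(s,0)\asymp\zeta(s)$, both cases give
the lower bound.

(c) The function $H$ has this property by Lemma \ref{lem:interp}. The other summands have Lipschitz gradients
on the unit ball, and $s\lesssim\omega(s)$ for $s\le2$.

(d) The quantity $D_{g_0}$ is the sum of the corresponding non-negative quantities for the summands. Apply
Lemma \ref{lem:profile} to $\epsilon\Phi(y_1-y_2)$ for the first two axes, and to $\epsilon\Phi(w)$ for the
third. If $\phi=\zeta$, apply it to the term of $\epsilon(Z(y_1)+Z(y_2)+\Phi(w))$ whose argument changes the
most. \epf

\pf{Proof of Theorem \ref{thm:sharp}} Let $E\bx=(x_1,x_3,x_2+x_4)$ and $\bt^*=(1,1,4)$, and put
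$$
g(\bt)=g_0(\bt-\bt^*)-(t_1+t_2+t_3)+C_1.
$$
By Lemma \ref{lem:loss} (b), $g_0$ grows at least quadratically at infinity, so we can choose $C_1$ such that
$g\ge0$. The function (\ref{example}) becomes
$$
f(\bx)=g_0(E\bx-\bt^*)+C_1+\sum_{i=1}^4(|x_i|-x_i).
$$
Hence $f^*=C_1$ and $\X^*=\{\bx\ge{\bf 0}:E\bx=\bt^*\}$. Since
$D_g(\ba,\bb)=D_{g_0}(\ba-\bt^*,\bb-\bt^*)$, Lemmas \ref{lem:loss} and \ref{lem:growth} give (B1)--(B4) and
the last assertion of the theorem.

We claim that the cyclic iterates are
\begin{equation}\label{iterates}
\bx^r=\big(1+z_{2r},\ 1+S_{2r},\ 1+z_{2r+1},\ 3-S_{2r}+w_{2r}\big),
\end{equation}
where the case $r=0$ defines $\bx^0$. All these coordinates are at least $1$, and
$E\bx^r-\bt^*=(\by^{2r},w_{2r})$. Replace the coordinates of $\bx^r$ by those of $\bx^{r+1}$ in the order
$1,2,3,4$. Since $S_{2r+2}-S_{2r}=w_{2r+1}-w_{2r}$, the successive values of $E\bx-\bt^*$ are
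$$
(\by^{2r+1},w_{2r}),\quad(\by^{2r+1},w_{2r+1}),\quad(\by^{2r+2},w_{2r+1}),\quad(\by^{2r+2},w_{2r+2}).
$$
In the open positive orthant, $f$ is differentiable with gradient $E^T\nabla g_0(E\bx-\bt^*)$. By Lemma
\ref{lem:loss} (a), $\partial f/\partial x_i$ vanishes at the $i$th of these four points. As $f$ is strictly
convex on coordinate lines, that point is the unique minimizer along coordinate $i$. This proves
(\ref{iterates}).

If $\Lambda(1)=\infty$, Lemma \ref{lem:amp} (a) shows that the limit points of the bounded sequence
(\ref{iterates}) are exactly the points $(1,1+v,1,3-v)$ with $0\le v\le1$. If $\Lambda(1)<\infty$, then
Lemma \ref{lem:loss} (b) and Lemma \ref{lem:amp} (b) give
$$
f(\bx^r)-f^*=g_0(\by^{2r},w_{2r})\gtrsim\zeta(z_{2r}),\qquad
\|\bx^r-\bx^\infty\|\ge S_\infty-S_{2r}\gtrsim\Lambda(z_{2r}).
$$
By (\ref{sums}), $z_{2r}\ge\sigma(Cr)$ for a constant $C$. This proves (b). \epf

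\pf{Proof of Corollary \ref{cor}} By Lemma \ref{lem:growth}, each problem in the class satisfies (B1)--(B4)
with $\phi(s)=\zeta(s)=s^p$. The example of Theorem \ref{thm:sharp} for this triple belongs to the class. So
it remains to compute $\Lambda$ and $\sigma$.

(a) Here $\delta(s)=s^{(p-1)/\alpha}$. Since $p-1\ge\alpha$, we have
$\ell(s)=s^{(p-1)(1+\alpha)/(\alpha p)}$ on $(0,1]$. Thus $\ell(s)/\delta(s)=s^{b-1}$ with
$$
b=\frac{\alpha(2p-1)-(p-1)^2}{\alpha p}.
$$
So (\ref{test}) is equivalent to (\ref{threshold}), and then $\Lambda(s)=s^b/b$. If $(p,\alpha)=(2,1)$, then
$\sigma(r)=e^{-r}$. Otherwise $\sigma(r)\asymp r^{-\alpha/(p-1-\alpha)}$ for $r\ge1$, which gives the exponent
$\beta$.

(b) Here $\delta=\omega^{-1}$, and $\ell(s)\asymp\sqrt{s\,\omega^{-1}(s)}$ on $(0,1]$ by (\ref{order}). So
(\ref{test}) says that $\sqrt{s/\omega^{-1}(s)}$ is integrable at $0$. Writing
$\omega(v)^{3/2}=\frac32\int_0^{\omega(v)}\sqrt s\,ds$ and applying Tonelli's theorem, we get
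$$
\int_0^1\left(\frac{\omega(v)}{v}\right)^{3/2}dv
=3\int_0^{\omega(1)}\sqrt s\left(\frac1{\sqrt{\omega^{-1}(s)}}-1\right)ds.
$$
The two conditions are therefore equivalent. \epf

\section{Applications}\label{sec:app}

\noindent
We give two applications in which the hypotheses of \cite{KR} fail. In the first, the Hessian of the loss is
unbounded or singular at some points. In the second, the loss need not even be strictly convex.

\subsection{Convergence of $\ell_1$ minimization for multivariate regression with a power loss}

\noindent
Let $\by^1,\dots,\by^N\in\R^d$ be responses, and let ${\bf z}^1,\dots,{\bf z}^N\in\R^k$ be the rows of a
design matrix $X$. If the errors have density proportional to $\exp(-\|\cdot\|^q)$, the penalized negative
log-likelihood of the $k\times d$ coefficient matrix $B$ is, up to a constant,
$$
Q_{pow}(B)=\sum_{i=1}^N\|\by^i-B^T{\bf z}^i\|^q+\lambda\sum_{j,l}|B_{jl}|,\qquad\lambda>0.
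$$
At a zero residual, the loss is not twice differentiable if $q<2$, and has no curvature if $q>2$.

\begin{thm}\label{thm:pow}
Suppose that the columns of $X$ are non-zero and that $4/3<q<2+\sqrt2$. Then the iterates of Algorithm 1 for
$Q_{pow}$ have finite length and converge to a minimizer. The convergence is linear if $q=2$. Otherwise the
distance to the limit is $O(r^{-\beta})$, where
$$
\beta=\frac{3q-4}{4-2q}\quad\mbox{if }q<2,\qquad \beta=\frac{4q-q^2-2}{q(q-2)}\quad\mbox{if }q>2.
$$
\end{thm}

\pf{Proof} The linear map $B\mapsto XB$ has non-zero columns, and $Q_{pow}$ has a minimizer because it is
continuous and coercive. Let $F(\bv)=\|\bv\|^q$. For $\bv\ne{\bf 0}$, all eigenvalues of $\nabla^2F(\bv)$ are
comparable to $\|\bv\|^{q-2}$, and $\nabla F$ is absolutely continuous along every segment. On the segment
$\bv_\tau=\bb+\tau(\ba-\bb)$, $0\le\tau\le1$, we have
\begin{equation}\label{segment}
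\|\bv_\tau\|\ge|\tau-\tau_0|\,\|\ba-\bb\|,
\end{equation}
where $\bv_{\tau_0}$ is the point of the segment nearest to the origin.

If $q\le2$, then $F$ is strongly convex on bounded sets. Integrating the Hessian and using (\ref{segment})
gives $\|\nabla F(\ba)-\nabla F(\bb)\|\lesssim\|\ba-\bb\|^{q-1}$. If $q>2$, then $\nabla F$ is Lipschitz on
bounded sets, and
$$
D_F(\ba,\bb)\gtrsim\|\ba-\bb\|^q\int_0^1(1-\tau)|\tau-\tau_0|^{q-2}\,d\tau\gtrsim\|\ba-\bb\|^q.
$$
Summing over the observations, we find that Corollary \ref{cor} (a) applies with $(p,\alpha)=(2,q-1)$ in the
first case and $(p,\alpha)=(q,1)$ in the second. Condition (\ref{threshold}) becomes $q>4/3$ and
$q<2+\sqrt2$, respectively. The computation of $\Lambda$ and $\sigma$ in the proof of that corollary,
together with Theorem \ref{thm:conv}, gives the result. \epf

\noindent
We do not claim that this range of $q$ is optimal for this particular loss.

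\subsection{Convergence without curvature for almost all data}

\noindent
In an exponential family, the data enter the negative log-likelihood through a linear term. Accordingly, for
$f$ as in (\ref{problem}) and $\by\in\R^m$, consider
$$
f_{\by}(\bx)=g(E\bx)-\by^TE\bx+\sum_{i=1}^nh_i(x_i).
$$
The added term is constant along the kernel of $E$, so the minimizer can be non-unique for all $\by$ in an
open set. The next theorem makes no assumption of curvature, strict convexity or growth.

\begin{thm}\label{thm:generic}
Let the penalties be standard, and let $\nabla g$ be locally $\alpha$-H\"older on $C_g$ with
$1/2<\alpha\le1$. Then the following holds for Lebesgue almost every $\by\in\R^m$. If $f_{\by}$ has a
minimizer, every sequence generated by Algorithm 1 for $f_{\by}$ has finite length and converges to a
minimizer. The convergence is linear if $\alpha=1$, and has rate $O(r^{-(2\alpha-1)/(1-\alpha)})$ if
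$\alpha<1$.
\end{thm}

\noindent
We use Alexandrov's theorem \cite[Theorem 13.51]{RW}: a finite convex function on an open convex set has a
second order expansion at almost every point. Its use to obtain generic quadratic growth is a known device;
see \cite{DL} for results on generic linear perturbations.

\pf{Proof} The function $V(\by)=-\inf_{\bx}f_{\by}(\bx)$ is convex, and it is finite whenever $f_{\by}$ has a
minimizer. The boundary of its convex domain has measure zero. By Alexandrov's theorem, for almost every $\by$
in the domain there are $\bt^*\in\R^m$ and $C,\eta>0$ such that
$$
V(\by+\bv)\le V(\by)+\bv^T\bt^*+C\|\bv\|^2\qquad\mbox{for }\|\bv\|\le\eta.
$$
Since $V(\by+\bv)\ge\bv^TE\bx-f_{\by}(\bx)$, we obtain
$$
f_{\by}(\bx)-\inf f_{\by}\ge\bv^T(E\bx-\bt^*)-C\|\bv\|^2\qquad\mbox{for all }\bx\mbox{ and }\|\bv\|\le\eta.
$$
Taking $\bv$ to be a small positive multiple of $E\bx-\bt^*$ shows that $E\bx=\bt^*$ at every minimizer.
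Taking $\bv=(E\bx-\bt^*)/(2C)$ gives (\ref{tgrowth}) for $f_{\by}$, with $\zeta(s)=s^2$.

By Lemma \ref{lem:growth}, applied with the loss $g(\bt)-\by^T\bt$, assumptions (B1)--(B4) hold for the triple
$(s^\alpha,0,s^2)$. For this triple, $\delta(s)=s^{1/\alpha}$ and $\ell(s)=s$, so
$\Lambda(s)\asymp s^{2-1/\alpha}$. Also $\sigma(r)=e^{-r}$ if $\alpha=1$, and
$\sigma(r)\asymp r^{-\alpha/(1-\alpha)}$ for $r\ge1$ otherwise. Theorem \ref{thm:conv} completes the proof.
\epf

\section*{Appendix}

\pf{Proof of Lemma \ref{lem:profile}} Away from $0$, the function $F''(v)$ is positive and non-decreasing in
$|v|$. This gives strict convexity, the Lipschitz bound, and $(s/2)F''(s/2)\le F'(s)\le sF''(s)$. Next,
$$
D_F(u,v)=(u-v)^2\int_0^1(1-\tau)F''(v+\tau(u-v))\,d\tau.
$$
The integrand is at most $F''(M)$. Since $|u-v|\le2M$, we have $|v+\tau(u-v)|\ge M/2$ throughout one of the
intervals $[0,1/4]$ and $[3/4,1]$. The integral is therefore at least $F''(M/2)/32\asymp F''(M)$. Finally, for
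$u\ne v$,
$$
F''(M)(u-v)^2\ge F''(|u-v|/2)(u-v)^2=4\psi(|u-v|/2)\asymp\psi(|u-v|).
$$
This proves the lemma. \epf

\pf{Proof of Lemma \ref{lem:interp}} Let $\Psi(s)=\int_0^s\omega(v)\,dv$ and $M=2/\mu$. Since $\omega$ is
increasing and $\omega(s)/s$ is non-increasing, $s\omega(s)/2\le\Psi(s)\le s\omega(s)$. We first note that
\begin{equation}\label{young}
\gamma s\le\mu\chi(\gamma)+M\Psi(s)\qquad\mbox{for all }\gamma,s\ge0.\tag{A.1}
\end{equation}
This is clear if $s\le\mu\omega^{-1}(\gamma)$. Otherwise $\gamma<\omega(s/\mu)\le\omega(s)/\mu$, and so
$\gamma s\le M\Psi(s)$.

Define
$$
V(\bt)=\inf_a\big\{P_a(\bt)+M\Psi(\|\bt-\bp_a\|)\big\}.
$$
By the hypothesis and (\ref{young}), $P_a(\bt)-P_b(\bt)\ge-M\Psi(\|\bt-\bp_a\|)$ for all $a,b$. Thus
$V\ge P_b$ for every $b$. Let $H(\bt)$ be the infimum of $\sum_l\lambda_lV(\bt_l)$ over all finite convex
combinations $\bt=\sum_l\lambda_l\bt_l$. Then $H$ is convex, and
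$$
P_a(\bt)\le H(\bt)\le P_a(\bt)+M\Psi(\|\bt-\bp_a\|)\qquad\mbox{for all }a\mbox{ and }\bt.
$$
As $\Psi(s)=o(s)$, the function $H$ has the required value and gradient at each $\bp_a$.

The function $s\mapsto\Psi(\sqrt s)$ has non-increasing derivative and vanishes at $0$, so it is concave and
subadditive. By the parallelogram law,
$$
\Psi(\|\bv+\bh\|)+\Psi(\|\bv-\bh\|)\le2\Psi\big(\sqrt{\|\bv\|^2+\|\bh\|^2}\big)
\le2\Psi(\|\bv\|)+2\Psi(\|\bh\|).
$$
Choosing an index $a$ which nearly attains $V(\bt)$, we get
$V(\bt+\bh)+V(\bt-\bh)\le2V(\bt)+2M\Psi(\|\bh\|)$. Translating by $\pm\bh$ a convex combination which nearly
attains $H(\bt)$, we get the same inequality for $H$. Hence every subgradient $\boldsymbol\xi$ of $H$ at $\bt$
satisfies
$$
0\le H(\bt+\bh)-H(\bt)-\boldsymbol\xi^T\bh\le H(\bt+\bh)+H(\bt-\bh)-2H(\bt)\le2M\Psi(\|\bh\|).
$$
So $H$ is differentiable, and $D_H(\bt+\bh,\bt)\le2M\Psi(\|\bh\|)$. If $\|\bv\|=\|\bh\|$, convexity now gives
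$$
\big(\nabla H(\bt+\bh)-\nabla H(\bt)\big)^T\bv\le D_H(\bt+\bh+\bv,\bt)\le2M\Psi(2\|\bh\|)
\le8M\|\bh\|\,\omega(\|\bh\|).
$$
Taking the supremum over such $\bv$ completes the proof. \epf

\end{document}
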